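\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EQ}{\mathbb E_{\mathbb Q}}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Robust Filtering with Arbitrary Polynomial Sensors:\\ Well-posedness under Small Perturbations of Brownian Roughness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
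\maketitle

\begin{abstract}
The robust Duncan--Mortensen--Zakai (DMZ) equation defines the nonlinear filter one observation path at a time. For superlinear sensors it has been studied under coercivity conditions, or under conditions that balance the sensor against the drift. We remove these conditions for all polynomial sensors, and for all exponential polynomials. The horizon is finite, the noises are additive and independent, the drift grows linearly or is dissipative with polynomial growth, and the initial law has a matching exponential moment. For almost every observation path $Y$, the equation is well posed at $Y+g$, and the filter satisfies a Lipschitz estimate in $\|g\|_\infty$, simultaneously for all $g$ below a deterministic threshold in a mean-square H\"older-$\frac12$ sense. This includes all perturbations of H\"older exponent above $\frac12$ and all small errors in the noise level. If the drift is linear up to a bounded term, the solution operators over time intervals of positive length are bounded on finite measures without any weight, uniformly over polynomial sensors of a given degree. Two counterexamples delimit the theory. For the sensor $x_1^2x_2$, no version of the filter is continuous in a H\"older norm of exponent below $\frac12$. For a smooth sensor that only has polynomial growth, an arbitrarily small error in the noise level can make the likelihood infinite.
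\end{abstract}

\section{Introduction}

We consider the filtering system
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
dX_t&=f(X_t)\,dt+dV_t,\qquad X_0\sim\pi_0,\\
dY_t&=h(X_t)\,dt+dW_t,\qquad Y_0=0,
\end{aligned}\right.\qquad t\in[0,T],
\end{equation}
with signal in $\R^n$ and observation in $\R^m$. The initial state and the standard Brownian motions $V,W$ are mutually independent. We write $L=\frac12\Delta+f\cdot\nabla$ and call $h$ the sensor.

The filter $\pi_t$ is the law of $X_t$ given $(Y_s)_{s\le t}$. It is obtained by normalizing a solution of the Duncan--Mortensen--Zakai (DMZ) equation
$d\sigma_t=L^*\sigma_t\,dt+\sigma_t\,h\cdot dY_t$; see \cite{BC}. Clark \cite{Clark} and Davis \cite{Davis} observed that $u_t=e^{-Y_t\cdot h}\sigma_t$ solves, with $z=Y$, the \emph{robust DMZ equation}
\begin{equation}\label{eq:rdmz}
\partial_tu=(L^z_t)^*u,\qquad u_0=\pi_0,
\end{equation}
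where
\begin{equation}\label{eq:Lz}
\begin{aligned}
L^z_t\varphi&=e^{z_t\cdot h}\big(L-\tfrac12|h|^2\big)\big(e^{-z_t\cdot h}\varphi\big)\\
&=L\varphi-(\nabla h)^\top z_t\cdot\nabla\varphi+\Big(\tfrac12|(\nabla h)^\top z_t|^2-z_t\cdot Lh-\tfrac12|h|^2\Big)\varphi .
\end{aligned}
\end{equation}
Equation \eqref{eq:rdmz} makes sense for an individual path $z$. This matters because data never follow \eqref{eq:model} exactly. The smallest error in the intensity of $W$ already puts the recorded path in a null set, where a conditional expectation has no meaning. One therefore wants \eqref{eq:rdmz} to be well posed, with continuous dependence on $z$, on a set that contains the observation paths together with their perturbations.

For bounded smooth coefficients this set is the whole space of continuous paths; see \cite{CC} for the robust representation of the filter. Unbounded coefficients were treated by Pardoux \cite{Pardoux} under linear growth, by Sussmann \cite{Sussmann} for the scalar cubic sensor, and in \cite{FM,BBH,HBB,YY} under coercivity or relative growth conditions. The starting point of the present work is the paper of Sun, Zhou and Yau \cite{SZY}. They solve \eqref{eq:rdmz} for every continuous path in Sobolev spaces with weight $w=e^{2\eta\langle x\rangle^{p+1}}$, where $\langle x\rangle=(1+|x|^2)^{1/2}$. Their coefficients have growth of order $p$ and satisfy
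\begin{equation}\label{eq:A2}
-\tfrac12\operatorname{div}f-\tfrac12|h|^2+\tfrac12f\cdot\nabla\log w+\tfrac14w^{-1}\Delta w\le C-c\langle x\rangle^{2p}.
\end{equation}
Such conditions exclude many simple sensors in dimension $n\ge2$. For $h=x_1^2x_2$ and $f=0$, the potential in \eqref{eq:Lz} equals $\frac12z_t^2x_1^4$ on the $x_1$-axis, and the term $-\frac12|h|^2$ gives no pointwise help there.

Other approaches address different questions. The white noise theory of Kallianpur and Karandikar \cite{KK} allows unbounded sensors, but its paths have a square-integrable derivative. Uniqueness for the stochastic filtering equations is known for broad classes of unbounded sensors \cite{KO,BKK,XXY}, but these almost sure statements do not define the filter on singular data. The rough path theory \cite{CDFO,BFLZ} covers correlated noise, for bounded coefficients or linear systems. To our knowledge, no earlier result gives pathwise robustness around Brownian observations for general polynomial sensors.

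We prove such a result under the following two assumptions, which do not couple $f$ and $h$.
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item\label{H1} The sensor is an \emph{exponential polynomial}: each component is a finite linear combination of functions $x^\alpha e^{a\cdot x}\cos(b\cdot x)$ and $x^\alpha e^{a\cdot x}\sin(b\cdot x)$. In particular, $h$ may be any polynomial map.
\item\label{H2} The drift is locally Lipschitz and $|f(x)|\le C\langle x\rangle^p$ for some $p\ge1$. If $p>1$, then also $x\cdot f(x)\le C-c|x|^{p+1}$ with $c>0$. With $U=\langle x\rangle^{p+1}$, we have $\int e^{\eta_0U}d\pi_0<\infty$ for some $\eta_0>0$.
\end{enumerate}
The size of a perturbation $g$ is measured by
\begin{equation}\label{eq:J}
J(g)=\sup_{\DD}\Big(\sum_{I\in\DD}\big(\omega_I(g)^2-1\big)\Big)^+,\qquad
\omega_I(g)=|I|^{-1/2}\sup_{s,t\in I}|g_t-g_s|,
\end{equation}
where $\DD$ runs over the finite partitions of $[0,T]$ into dyadic intervals. Unlike the H\"older-$\frac12$ norm, $J$ is finite on small multiples of Brownian motion.

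Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) gives a deterministic $\eps>0$ with the following property. Almost surely, for all $g$ with $J(g/\eps)<\infty$, equation \eqref{eq:rdmz} at $z=Y+g$ has a unique solution in a weighted space of measures, and
\begin{equation}\label{eq:intro}
\sup_{t\le T}\|\pi^{Y+g}_t-\pi^Y_t\|_{\rm TV}\le C(Y)\,e^{J(g/\eps)}\|g\|_\infty .
\end{equation}
The perturbation may depend on $Y$ in any way. For polynomial sensors and drifts that are linear up to a bounded term, we also bound the solution operators without weights (Theorem~\ref{thm:flow}). The restriction on $g$ cannot be removed (Example~\ref{ex:holder}), and \ref{H1} cannot be replaced by polynomial growth of $h$ and its derivatives (Example~\ref{ex:growth}). Thus our result complements that of \cite{SZY}, which covers all continuous paths when \eqref{eq:A2} holds.

The proof estimates the likelihood of all sensors in a finite-dimensional, translation-invariant space at once. The resulting quantity has bounds that do not depend on the time scale. Each signal path is cut into dyadic pieces on which the rescaled sensor is bounded, and a weight on paths gains a small factor at every cut. This factor pays both for the number of ways to cut and for the perturbation. The choice of scale is modelled on the Fefferman--Phong decomposition for polynomial potentials \cite{Fefferman}. The use of fractional moments is borrowed from directed polymers \cite{CV}. We also need a nondegeneracy lemma of Norris type \cite{Norris}, which we prove by the method of Hairer and Pillai \cite{HP}.

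Section~\ref{sec:frame} sets up the perturbations and the notion of solution. Section~\ref{sec:unif} proves the uniform likelihood estimate, and Section~\ref{sec:wp} derives well-posedness from it. Examples and counterexamples are in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes. The appendix contains the nondegeneracy lemma.

\section{Perturbed observation paths and weak solutions}\label{sec:frame}

Let $\CC$ be the space of continuous paths $z:[0,T]\to\R^m$ with $z_0=0$, with the uniform norm, and let $\Q$ be Wiener measure on $\CC$. We write $[z]_\alpha$ for the H\"older seminorm and $r'$ for the exponent conjugate to $r$. Unnumbered constants $C,c>0$ may change from line to line.

\subsection{Perturbations of Brownian roughness}

A dyadic interval of generation $k$ is an interval $[i2^{-k}T,(i+1)2^{-k}T]\subset[0,T]$. A dyadic partition of a dyadic interval is obtained from it by finitely many bisections. Counting binary trees shows that at most $4^{j-1}$ such partitions have $j$ members.

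Under $\Q$, the law of $\omega_I$ does not depend on $I$, and the variables $\omega_I$, $I\in\DD$, are independent. We fix $c_0\in(0,1]$ such that $\EQ e^{c_0\omega_I^2}\le2$.

\begin{lemma}\label{lem:J}
The function $J$ is convex and lower semicontinuous, and $kJ(g)\le J(kg)$ for $k\ge1$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $J(g)=0$ if $[g]_{1/2}\le1$, and $J(g)<\infty$ if $[g]_\alpha<\infty$ for some $\alpha>\frac12$;
\item $\int e^{J(cy)}\,\Q(dy)<\infty$ if $3c^2\le c_0$;
\item $[g]_{1/3}\le C(1+J(g))^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
$J$ is a supremum of continuous convex functions and $J(0)=0$, which gives the first sentence. In (i), the number of dyadic intervals with $\omega_I(g)>1$ is zero in the first case and finite in the second. For (ii), bound the supremum by a sum:
\[
\int e^{3J(cy)}\,\Q(dy)\le1+\sum_{j\ge1}4^{j-1}(2e^{-3})^j<\infty .
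\]
For (iii), an interval $I$ of generation $k$ belongs to a dyadic partition with $k+1$ members, so $\omega_I(g)^2\le J(g)+k+1$. If $2^{-k-1}T<t-s\le2^{-k}T$, then at most two such intervals cover $[s,t]$. Hence $|g_t-g_s|\le2(2^{-k}T)^{1/2}(J(g)+k+1)^{1/2}$.
\end{proof}

The following notion keeps track of estimates that survive a perturbation of the path.

\begin{definition}\label{def:tame}
A function $F:\CC\to[0,\infty]$ is \emph{tame} if there are $\eps,\theta>0$ and a Borel function $\Theta:\CC\to[1,\infty]$ with $\EQ\Theta^\theta<\infty$ such that
\[
F(y+g)\le\Theta(y)\,e^{J(g/\eps)}\qquad\text{for all }y,g\in\CC .
\]
\end{definition}

\begin{lemma}\label{lem:tame}
Constants and the function $e^{[z]_{1/3}}$ are tame. Sums, products and positive powers of tame functions are tame. If $F$ is tame, so is $z\mapsto F(rz)$ for all $r>1$ close enough to $1$.
\end{lemma}

\begin{proof}
The first two assertions follow from Lemma~\ref{lem:J}, Fernique's theorem and the Cauchy--Schwarz inequality. For the last, write $r(y+g)=y+g'$ with $g'=(r-1)y+rg$. By convexity,
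\[
J(g'/\eps)\le\tfrac12J\big(2(r-1)y/\eps\big)+\tfrac12J(2rg/\eps).
\]
Lemma~\ref{lem:J}(ii) applies to the first term when $r-1$ is small.
\end{proof}

\subsection{The pathwise likelihood and weak solutions}

We write $\E$ for expectation over the signal in \eqref{eq:model}, and $\E_{s,x}$ if it starts from $x$ at time $s$. A superscript $0$ means that $f=0$. For a smooth function $H:\R\times\R^n\to\R^m$ and $z\in\CC$, define
\begin{equation}\label{eq:ibp}
\int_s^tH\cdot dz=H(t,X_t)\cdot z_t-H(s,X_s)\cdot z_s-\int_s^tz_a\cdot dH(a,X_a),
\end{equation}
where the last term is an It\^o integral. Put
\[
\Lambda_{s,t}(H,z)=\exp\Big(\int_s^tH\cdot dz-\frac12\int_s^t|H(a,X_a)|^2da\Big),\qquad
\Lambda^*(H,z)=\sup_{t\in[s,T]}\Lambda_{s,t}(H,z).
\]
In $\Lambda^*$, $s$ is always the starting time of the signal. We also write $\Lambda_I=\Lambda_{s,t}$ for $I=[s,t]$. The likelihood is multiplicative over adjacent intervals and depends on $z$ only through its increments. For $0<\beta<1$ and $r\ge1$,
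\begin{equation}\label{eq:interp}
\Lambda_I(H,y+g)=\Lambda_I(H,y)^{1-\beta}\Lambda_I(H,y+g/\beta)^\beta,\qquad
\Lambda_I(H,z)^r\le\Lambda_I(H,rz).
\end{equation}

The integral \eqref{eq:ibp} is continuous in probability as a function of $z$, uniformly in $t$. We may therefore fix a version that is jointly measurable in the signal and in $z$. By Fatou's lemma and H\"older's inequality, expectations of positive powers of $\Lambda_I$ or $\Lambda^*$ against a nonnegative weight are lower semicontinuous and log-convex in $z$. Under the product of the signal law and $\Q$, \eqref{eq:ibp} agrees almost surely with the It\^o integral in $dz$, since both are limits in probability of the same Riemann sums.

For a signed measure $\mu$ and $\eta>0$, let $\|\mu\|_\eta=\int e^{\eta U}d|\mu|$.

\begin{definition}\label{def:sol}
An \emph{$\eta$-solution} of \eqref{eq:rdmz} at $z\in\CC$ is a Borel family of signed measures $(\sigma_t)_{t\le T}$ with $\sup_t\|\sigma_t\|_\eta<\infty$ such that $u_t=e^{-z_t\cdot h}\sigma_t$ satisfies
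\begin{equation}\label{eq:weak}
u_t(\varphi_t)=\pi_0(\varphi_0)+\int_0^tu_s(\partial_s\varphi_s+L^z_s\varphi_s)\,ds
\end{equation}
for all $t\le T$ and all compactly supported $\varphi\in C^{1,2}([0,T]\times\R^n)$.
\end{definition}

\section{A likelihood estimate uniform in the sensor}\label{sec:unif}

In this section the signal is a Brownian motion. Fix a monic real polynomial $P$ of degree $d\ge1$. Let $\HH$ be the space of smooth maps $H:\R\times\R^n\to\R^m$ with
\[
P(\partial_t)H=P(\partial_{x_1})H=\dots=P(\partial_{x_n})H=0 .
\]
This space is translation invariant, and every sensor satisfying \ref{H1} belongs to it for a suitable $P$. The \emph{jet} of $H$ is the vector of derivatives $\partial_t^j\partial_x^\alpha H$ with $j,\alpha_1,\dots,\alpha_n<d$. Evaluation of the jet at any point is an isomorphism from $\HH$ onto $\R^D$, where $D=md^{n+1}$. For $0<\tau\le T$, the size of $H$ at scale $\tau$ is
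\[
N_\tau(H;t,x)=\Big(\sum_{j,\alpha_1,\dots,\alpha_n<d}\tau^{1+2j+|\alpha|}\,|\partial_t^j\partial_x^\alpha H(t,x)|^2\Big)^{1/2}.
\]
All constants in this section depend only on $n,m,P,T$.

\begin{theorem}[Uniform likelihood estimate]\label{thm:unif}
There are a constant $K>0$ and a tame function $F\ge1$ such that, for all $H\in\HH$, $z\in\CC$, $x\in\R^n$ and $0\le s<t\le T$,
\begin{align}
\E^0_{s,x}\Lambda^*(H,z)&\le F(z)\,\big(1+N_T(H;s,x)\big)^K,\label{eq:unif1}\\
\E^0_{s,x}\Lambda_{s,t}(H,z)&\le F(z)\,(t-s)^{-K}\big(1+N_T(H;s,x)\big)^{-1}.\label{eq:unif2}
\end{align}
\end{theorem}

\subsection{Estimates on a single interval}

Brownian scaling of $X$ and $z$ from $[s,s+\tau]$ to $[0,1]$ preserves the likelihood if $H$ is replaced by
\begin{equation}\label{eq:scale}
\widetilde H(a,\xi)=\sqrt\tau\,H(s+\tau a,x+\sqrt\tau\,\xi).
\end{equation}
The Euclidean norm of the jet of $\widetilde H$ at the origin is $N_\tau(H;s,x)$. In each variable, $\widetilde H$ solves a monic differential equation of order $d$ whose coefficients are bounded uniformly in $\tau\le T$. Its jet therefore solves, in each variable, a first-order linear system with uniformly bounded coefficients. This gives
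\begin{gather}
N_\tau(H;t',x')\le C_1e^{C_1|x'-x|/\sqrt\tau}N_\tau(H;t,x)\qquad\text{if }|t'-t|\le\tau,\label{eq:shift}\\
\tau^{(1+2j+|\alpha|)/2}|\partial_t^j\partial_x^\alpha H(t,x)|\le C_{j,\alpha}N_\tau(H;t,x)\qquad\text{for all }j,\alpha.\label{eq:deriv}
\end{gather}
Directly from the definition, there is $K_0$ such that
\begin{equation}\label{eq:scales}
(\tau'/\tau)^{K_0}N_\tau\le N_{\tau'}\le(\tau'/\tau)^{1/2}N_\tau\qquad\text{for }\tau'\le\tau .
\end{equation}

For an interval $I=[s,s+\tau]$, define the following functionals of $H$ and the signal path:
\[
M_I=\sup_{t\in I}N_\tau(H;t,X_t),\qquad w_I=e^{3C_1\omega_I(X)}\big(1+N_\tau(H;s,X_s)\big).
\]
The weight $w_I$ is designed to gain a factor $M_I$ under bisection.

\begin{lemma}\label{lem:split}
There is $C_2\ge1$ such that $M_Iw_I\le C_2\,w_{I'}w_{I''}$, where $I',I''$ are the two halves of $I$.
\end{lemma}

\begin{proof}
We have $\omega_{I'}+\omega_{I''}\ge\sqrt2\,\omega_I$ and $3\sqrt2\ge4$. So the product of the exponential factors of $w_{I'}$ and $w_{I''}$ is at least $e^{4C_1\omega_I(X)}$. Let $s''$ be the midpoint of $I$. By \eqref{eq:shift} and \eqref{eq:scales},
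\[
1+N_{\tau/2}(H;s,X_s)\ge c\big(1+N_\tau(H;s,X_s)\big),\qquad
N_{\tau/2}(H;s'',X_{s''})\ge c\,e^{-C_1\omega_I(X)}M_I .
\]
Multiply the three inequalities.
\end{proof}

Where $M_I$ is bounded, integration by parts controls the likelihood.

\begin{lemma}\label{lem:local}
For every interval $I=[s,s+\tau]\subset[0,T]$ and all $q\ge1$, $\lambda>0$,
\[
\E^0_{s,x}\Big[\one_{\{M_I\le\lambda\}}\sup_{I'\subset I}\Lambda_{I'}(H,z)^q\Big]\le C\exp\big(Cq^2\lambda^2\omega_I(z)^2\big),
\]
where the supremum is over subintervals.
\end{lemma}

\begin{proof}
Subtract $z_s$ from $z$, so that $|z|\le\omega\sqrt\tau$ on $I$, with $\omega=\omega_I(z)$. By \eqref{eq:ibp}, \eqref{eq:deriv} and It\^o's formula, on $\{M_I\le\lambda\}$ we have $\log\Lambda_{I'}\le C\lambda\omega+2\sup_I|\mathcal M|$, where
\[
\mathcal M_t=\int_s^t\one_{\{N_\tau(H;a,X_a)\le\lambda\}}\,z_a^\top\nabla H(a,X_a)\,dX_a .
\]
The bracket of $\mathcal M$ is at most $C\lambda^2\omega^2$. The claim follows from the exponential martingale inequality and $q\lambda\omega\le1+q^2\lambda^2\omega^2$.
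\end{proof}

Next we bound the likelihood of all sensors at once, for an unperturbed Brownian observation. Define
\[
S_I(y)=\sup_{H\in\HH,\ x\in\R^n}\E^0_{s,x}\big[w_I\Lambda_I(H,y)\big].
\]
This function is lower semicontinuous and depends only on the increments of $y$ in $I$.

\begin{lemma}\label{lem:apriori}
$\sup_I\EQ S_I^{1/2}<\infty$.
\end{lemma}

\begin{proof}
By translation invariance we may take $x=0$. Rescale to $I=[0,1]$ by \eqref{eq:scale}. Identify a rescaled sensor $H$ with its jet at the origin, so that $H\in\R^D$ and $w_I=e^{3C_1\omega_I(X)}(1+|H|)$. Define \eqref{eq:ibp} on a basis and extend it linearly in $H$. Write $\Lambda(H)=\Lambda_I(H,y)$.

By \eqref{eq:shift} there is a radius $\rho=ce^{-C_1\|X\|_\infty}\le\frac12$ such that $|G|\le\rho$ implies $\sup_t|G(t,X_t)|\le1$. For such $G$,
\[
\tfrac12\big(\Lambda(H+G)+\Lambda(H-G)\big)\ge\sqrt{\Lambda(H+G)\Lambda(H-G)}\ge e^{-1/2}\Lambda(H).
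\]
Averaging over the ball $|G|\le\rho$ gives, for every $H$,
\begin{equation}\label{eq:supint}
(1+|H|)\Lambda(H)\le C\rho^{-D}\int_{\R^D}(1+|G|)\Lambda(G)\,dG .
\end{equation}

Lemma~\ref{lem:norris} provides $\kappa=\kappa(X)\ge1$, with all moments finite and independent of the scale, such that $\|\int_0^\cdot G(t,X_t)dt\|_\infty\ge|G|/\kappa$ for all $G$. For fixed $X$, the Cameron--Martin formula yields
\[
\EQ\big[\Lambda(G)e^{-\|y\|_\infty}\big]=\EQ\exp\Big(-\Big\|y+\int_0^\cdot G(t,X_t)\,dt\Big\|_\infty\Big)\le Ce^{-|G|/\kappa}.
\]
Together with \eqref{eq:supint}, this gives
\[
\EQ\big[S_Ie^{-\|y\|_\infty}\big]\le C\,\E^0_{0,0}\big[e^{3C_1\omega_I(X)}\rho^{-D}\kappa^{D+1}\big]\le C .
\]
Since $\EQ e^{\|y\|_\infty}<\infty$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Summation over dyadic partitions}

The next proposition passes from Brownian paths to their perturbations.

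\begin{proposition}\label{prop:dyadic}
There are a tame function $\Gamma\ge1$ and a constant $C_3\ge1$ with the following property. Let $I_1,\dots,I_l$ be consecutive members of a dyadic partition $\DD_0$ of $[0,T]$, with union $[s,t]$. Then, for all $H,x,z$,
\[
\E^0_{s,x}\big[w_{I_1}\cdots w_{I_l}\,\Lambda_{s,t}(H,z)\big]\le C_3^{\#\DD_0}\,\Gamma(z).
\]
\end{proposition}

\begin{proof}
Let $\ell\ge1$ be a threshold, to be chosen in Step 3. For a dyadic interval $I$ with left endpoint $s_I$, put
\[
\widehat S_I(z)=\sup_{H,x}\E^0_{s_I,x}\big[w_I\one_{\{M_I\le\ell\}}\Lambda_I(H,z)\big].
\]
Taking $H=0$ shows that $1\le\widehat S_I\le S_I$.

\emph{Step 1: one interval.} On $\{M_I\le\ell\}$ we have $w_I\le2\ell e^{3C_1\omega_I(X)}$. By Lemma~\ref{lem:local} and the Cauchy--Schwarz inequality,
\[
\widehat S_I(z)\le C_4\ell\exp\big(C_4\ell^2\omega_I(z)^2\big),
\]
where $C_4\ge1$ does not depend on $\ell$. Set $\beta=c_0/(2C_4\ell^2)$ and $\eps^2=\beta/(2C_4\ell^2)$. Then $(C_4\ell)^\beta\le2$. By \eqref{eq:interp} and H\"older's inequality,
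\begin{equation}\label{eq:leaf}
\widehat S_I(y+g)\le\widehat S_I(y)^{1-\beta}\,\widehat S_I(y+g/\beta)^\beta\le\xi_I(y)\,e^{\omega_I(g/\eps)^2},
\qquad\xi_I=2S_Ie^{c_0\omega_I^2}.
\end{equation}
By Lemma~\ref{lem:apriori}, $\EQ\xi_I^{1/4}\le a$ for a constant $a\ge1$. The essential point is that $a$ does not depend on $\ell$.

\emph{Step 2: all partitions.} Let
\[
\Theta(y)=1+\sup_\DD\prod_{I\in\DD}\frac{\xi_I(y)}{(8a)^4},
\]
where $\DD$ runs over the dyadic partitions of $[0,T]$. The factors in each product are independent under $\Q$, so $\EQ\Theta^{1/4}\le1+\sum_j4^{j-1}8^{-j}<\infty$. Put $a_1=e(8a)^4$ and
\[
\Gamma(z)=1\vee\sup_\DD a_1^{-\#\DD}\prod_{I\in\DD}\widehat S_I(z).
\]
By \eqref{eq:leaf} and \eqref{eq:J}, $\Gamma(y+g)\le\Theta(y)e^{J(g/\eps)}$. Thus $\Gamma$ is tame.

\emph{Step 3: cutting the signal path.} Choose $\ell=8C_2a_1$. Fix $H$ and a signal path. Starting from $I_i$, bisect every interval $I$ with $M_I>\ell$. The procedure stops, because $M_I\le(|I|/T)^{1/2}\sup_tN_T(H;t,X_t)$. By Lemma~\ref{lem:split}, each bisection gains a factor $C_2/\ell$. Summing over the possible outcomes, which are dyadic partitions $\DD_i$ of $I_i$, we obtain
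\[
w_{I_i}\le\sum_{\DD_i}(8a_1)^{-(\#\DD_i-1)}\prod_{I\in\DD_i}w_I\one_{\{M_I\le\ell\}} .
\]
Multiply these inequalities and the likelihood, and apply the Markov property at the endpoints of each fixed partition. With $j=\sum_i(\#\DD_i-1)$, the expectation in the statement is at most
\[
\sum_{\DD_1,\dots,\DD_l}(8a_1)^{-j}\prod_{I\in\DD_1\cup\dots\cup\DD_l}\widehat S_I(z).
\]
The intervals in this product and the remaining members of $\DD_0$ form a dyadic partition of $[0,T]$ with $\#\DD_0+j$ members. Since $\widehat S_I\ge1$, the product is at most $a_1^{\#\DD_0+j}\Gamma(z)$. The sum is therefore at most
\[
a_1^{\#\DD_0}\Gamma(z)\Big(\sum_{k\ge1}4^{k-1}8^{-(k-1)}\Big)^l\le(2a_1)^{\#\DD_0}\Gamma(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Put $\bar N=1+N_T(H;s,x)$ and $\mathcal R=\sup_{t\in[s,T]}|X_t-x|$. By \eqref{eq:shift},
\begin{equation}\label{eq:compare}
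ce^{-C\mathcal R}\bar N\le1+N_T(H;t,X_t)\le Ce^{C\mathcal R}\bar N,\qquad t\in[s,T].
\end{equation}

\emph{Proof of \eqref{eq:unif1}.} The function $F$ will contain a power of $1+[z]_{1/3}$, so we may assume $[z]_{1/3}<\infty$. Let $E_j=\{j-1\le\mathcal R<j\}$. On $E_j$, every interval $I\subset[s,T]$ satisfies $M_I\le\lambda_I:=C|I|^{1/2}e^{Cj}\bar N$. Also $\omega_I(z)\le|I|^{-1/6}[z]_{1/3}$. Hence there is an integer $k=k_j\ge0$ with
\begin{equation}\label{eq:k}
2^k\le C\big(e^{Cj}\bar N(1+[z]_{1/3})\big)^3
\end{equation}
such that $\lambda_I\omega_I(z)\le1$ whenever $|I|\le2^{-k}T$.

The grid of generation $k$ cuts $[s,T]$ into at most $2^k$ pieces. Let $\bar\Lambda\ge1$ be the supremum of $\Lambda_{I'}$ over all intervals $I'$ contained in one piece. By Lemma~\ref{lem:local}, $\|\one_{E_j}\bar\Lambda^2\|_{L^q}\le C(q)2^k$ for every $q\ge1$. If $s'$ is the first grid point in $[s,T]$, then
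\[
\Lambda^*\le\bar\Lambda^2\Big(1+\sum_{t'}\Lambda_{s',t'}\Big),
\]
where $t'$ runs over the later grid points. Bisecting only the dyadic intervals that contain $s'$ or $t'$ in their interior gives a partition with at most $2k+1$ members, and $[s',t']$ is a union of some of them.

Fix $r>1$ such that $\Gamma(r\,\cdot)$ is tame. Proposition~\ref{prop:dyadic} and \eqref{eq:interp} give $\|\Lambda_{s',t'}\|_{L^r}\le C_3^{2k+1}\Gamma(rz)$. H\"older's inequality with exponents $r,2r',2r'$ and the Gaussian tail of $\mathcal R$ now give
\[
\E^0_{s,x}[\one_{E_j}\Lambda^*]\le C^{k_j+1}\,\Gamma(rz)\,e^{-cj^2}.
\]
By \eqref{eq:k}, the sum over $j$ is at most $F_1(z)\bar N^{K_1}$ for some $K_1$, where $F_1(z)=C\,\Gamma(rz)(1+[z]_{1/3})^{K_1}\ge1$ is tame.

\emph{Proof of \eqref{eq:unif2}.} Choose a dyadic interval $[s_0,t_0]\subset[s,t]$ of length at least $(t-s)/4$, and let $k$ be its generation. Fix a power of two $l\ge2K_1+2$, and cut $[s_0,t_0]$ into equal pieces $I_1,\dots,I_l$. They belong to a dyadic partition of $[0,T]$ with $k+l$ members, and $C_3^{k+l}\le C(t-s)^{-C}$. Use the Markov property, with \eqref{eq:unif1} on $[t_0,t]$, Proposition~\ref{prop:dyadic} on $[s_0,t_0]$, and \eqref{eq:unif1} on $[s,s_0]$. With $F_2=\Gamma F_1^2$, we get
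\[
\E^0_{s,x}\Big[\Lambda_{s,t}(H,z)\,\frac{w_{I_1}\cdots w_{I_l}}{(1+N_T(H;t_0,X_{t_0}))^{K_1}}\Big]\le C(t-s)^{-C}F_2(z)\bar N^{K_1}.
\]
By \eqref{eq:scales} and \eqref{eq:compare}, each $w_{I_i}$ is at least $c(t-s)^{K_0}e^{-C\mathcal R}\bar N$. Since $l\ge2K_1+2$, there is $C_5$ such that, for all $z$,
\[
\E^0_{s,x}\big[\Lambda_{s,t}(H,z)e^{-C_5\mathcal R}\big]\le C(t-s)^{-C}F_2(z)\bar N^{-2}.
\]
Finally choose $r\in(1,2)$ such that $F_2(r\,\cdot)$ is tame. By \eqref{eq:interp} and H\"older's inequality,
\[
\E^0_{s,x}\Lambda_{s,t}(H,z)\le\E^0_{s,x}\big[\Lambda_{s,t}(H,rz)e^{-C_5\mathcal R}\big]^{1/r}\,\E^0_{s,x}\big[e^{C_5\mathcal Rr'/r}\big]^{1/r'}
\le C(t-s)^{-C}F_2(rz)\bar N^{-1}.
\]
The theorem follows with $F=C(F_1+F_2(r\,\cdot))$ and $K$ large.
\end{proof}

\section{Well-posedness of the robust DMZ equation}\label{sec:wp}

\subsection{Existence, uniqueness and robustness}

We return to the system \eqref{eq:model} and state the main result.

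\begin{theorem}[Well-posedness]\label{thm:main}
Assume \ref{H1} and \ref{H2}. For every sufficiently small $\eta>0$ there is a tame, lower semicontinuous, log-convex function $\Phi:\CC\to[1,\infty]$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\Phi(z)<\infty$, then \eqref{eq:rdmz} has exactly one $\eta$-solution at $z$, namely
\begin{equation}\label{eq:FK}
\sigma^z_t(\varphi)=\E\big[\varphi(X_t)\Lambda_{0,t}(h,z)\big].
\end{equation}
It is nonnegative and has positive mass. We write $\pi^z_t=\sigma^z_t/\sigma^z_t(1)$.
\item If $\Phi(z)$ and $\Phi(\bar z)$ are finite, then
\[
\sup_{t\le T}\Big(\|\sigma^z_t-\sigma^{\bar z}_t\|_\eta+\|\pi^z_t-\pi^{\bar z}_t\|_\eta\Big)\le\big(\Phi(z)+\Phi(\bar z)\big)\|z-\bar z\|_\infty .
\]
\item Almost surely $\Phi(Y)<\infty$, and $\pi^Y_t$ is a version of the filter $\pi_t$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
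In the setting of Theorem~\ref{thm:main}, let $\eps$ and $\Theta$ be associated with $\Phi$ by Definition~\ref{def:tame}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Almost surely $\Theta(Y)<\infty$. On this event, for every $g$ with $J(g/\eps)<\infty$, equation \eqref{eq:rdmz} has a unique $\eta$-solution at $Y+g$, and
\begin{equation}\label{eq:robust}
\sup_{t\le T}\|\pi_t^{Y+g}-\pi_t^Y\|_\eta\le2\,\Theta(Y)\,e^{J(g/\eps)}\|g\|_\infty .
\end{equation}
For such $g$ the equation also has a unique $\eta$-solution at $z=g$.
\item Let $Y^k$ be the piecewise linear interpolations of $Y$ along nested deterministic partitions with mesh $\delta_k\to0$. Almost surely, $\sup_k\Phi(Y^k)<\infty$ and
\[
\sup_{t\le T}\|\pi_t^{Y^k}-\pi^Y_t\|_\eta=O\big(\sqrt{\delta_k\log(1/\delta_k)}\big).
\]
\end{enumerate}
\end{corollary}

Two lemmas transfer Theorem~\ref{thm:unif} to a signal with drift.

\begin{lemma}\label{lem:moment}
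Under \ref{H2} the signal does not explode. For every $\eta'>0$ there are $\gamma,C>0$ such that, for all $s,x$,
\[
\E_{s,x}\exp\Big(\gamma\sup_{t\in[s,T]}U(X_t)+\gamma\int_s^T|f(X_t)|^2dt\Big)\le Ce^{\eta'U(x)} .
\]
\end{lemma}

\begin{proof}
If $p=1$, Gronwall's inequality gives $\sup|X_t|\le C(1+|x|+\sup|V_t-V_s|)$, and the claim follows. If $p>1$, then $LU+c|\nabla U|^2+c|f|^2\le C$ for some $c>0$. With $\mathcal M=\int_s^\cdot\nabla U(X)\cdot dV$, It\^o's formula gives, up to the explosion time,
\[
U(X_t)+c\int_s^t|f(X_a)|^2da\le U(x)+CT+\mathcal M_t-c\langle\mathcal M\rangle_t .
\]
The supremum of $\mathcal M-c\langle\mathcal M\rangle$ exceeds $\lambda$ with probability at most $e^{-2c\lambda}$. Both assertions follow.
\end{proof}

\begin{lemma}\label{lem:transfer}
Assume \ref{H1} and \ref{H2}. Let $\nu$ be a finite measure on $[0,T]\times\R^n$ with $\int e^{\eta'U}d\nu<\infty$ for some $\eta'>0$, and put $\E_\nu=\int\nu(ds,dx)\,\E_{s,x}$. Let $\Psi\ge0$ be a functional of the signal with $\E_\nu\Psi^2<\infty$. Then $z\mapsto\E_\nu[\Psi\Lambda^*(h,z)^r]$ is tame for all $r\ge1$ close enough to $1$.
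\end{lemma}

\begin{proof}
By \eqref{eq:interp} and Lemma~\ref{lem:tame}, it suffices to treat $r=1$. Since $f$ is locally bounded and the signal does not explode, its law from $(s,x)$ is equivalent to that of Brownian motion. The density is
\[
G=\exp\Big(\int_s^Tf(X)\cdot dV+\frac12\int_s^T|f(X)|^2dt\Big).
\]
By the Cauchy--Schwarz inequality, $(\E_{s,x}G^\delta)^2\le\E_{s,x}\exp\big((2\delta^2+\delta)\int_s^T|f(X)|^2dt\big)$. So $\E_\nu G^\delta<\infty$ for small $\delta>0$, by Lemma~\ref{lem:moment}.

For $0<\beta<1$, \eqref{eq:interp} and H\"older's inequality give
\begin{equation}\label{eq:transfer}
\E_\nu\big[\Psi\Lambda^*(h,y+g)\big]\le\Theta_1(y)^{1-\beta}\;\E_\nu\big[G^{-1}\Lambda^*(h,y+g/\beta)\big]^\beta,
\end{equation}
where $\Theta_1(y)=\E_\nu[(\Psi G^\beta)^{1/(1-\beta)}\Lambda^*(h,y)]$. The last expectation in \eqref{eq:transfer} is an expectation for Brownian motion. Since $N_T(h;s,x)\le Ce^{C|x|}$, \eqref{eq:unif1} bounds it by $CF(y+g/\beta)$, with $F$ tame.

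It remains to show that $\EQ\Theta_1<\infty$ for some $\beta$. For a fixed signal path, $\Lambda_{s,t}(h,y)$ is an exponential martingale under $\Q$. Doob's $L\log L$ inequality gives $\EQ\Lambda^*\le C(1+\int_s^T|h(X)|^2dt)$. The right side has all moments under $\E_\nu$, by Lemma~\ref{lem:moment}. For small $\beta$, the variable $(\Psi G^\beta)^{1/(1-\beta)}$ has a finite moment of order $3/2$. Fubini's theorem and H\"older's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Psi=\exp(\eta\sup_tU(X_t))$. By Lemma~\ref{lem:moment}, $\E\Psi^2<\infty$ for small $\eta$. By Lemma~\ref{lem:transfer}, there is $r>1$ such that
\[
\Phi_1(z)=\E\big[\Psi\Lambda^*(h,z)^r\big],\qquad
\Phi_2(z)=\int_0^T\!\!\int_{\R^n}e^{-\eta U(x)/2}\,\E_{s,x}\Lambda^*(h,z)\,dx\,ds
\]
are tame. We take
\[
\Phi(z)=\big((2+\Phi_1(z)+\Phi_2(z))\,e^{[z]_{1/3}}\big)^k,
\]
with $k$ large enough for (ii). This function is tame, lower semicontinuous and log-convex. Suppose that $\Phi(z)<\infty$.

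\emph{Existence.} By H\"older's inequality, \eqref{eq:FK} satisfies $\sup_t\|\sigma^z_t\|_\eta\le C\Phi_1(z)^{1/r}$. Put
\[
Z_{s,t}=e^{z_s\cdot h(X_s)-z_t\cdot h(X_t)}\Lambda_{s,t}(h,z)=\exp\Big(-\int_s^tz_a\cdot dh(X_a)-\frac12\int_s^t|h(X_a)|^2da\Big).
\]
By It\^o's formula and \eqref{eq:Lz}, for $\varphi\in C^{1,2}$ the process
\begin{equation}\label{eq:mart}
\varphi(t,X_t)Z_{s,t}-\int_s^t(\partial_a\varphi+L^z_a\varphi)(a,X_a)Z_{s,a}\,da
\end{equation}
is a local martingale. If $s=0$ and $\varphi$ has compact support, it is dominated by a multiple of $\Lambda^*$, so it is a martingale. Taking expectations gives \eqref{eq:weak}.

\emph{Uniqueness.} In this part constants may depend on $z$ and on the function $\psi$ below, but not on $R$. Let $\sigma$ be the difference of two $\eta$-solutions, and let $u_t=e^{-z_t\cdot h}\sigma_t$. Fix $0\le\psi\in C_c^\infty((0,T)\times\R^n)$, and take $R$ so large that $\psi$ vanishes for $|x|\ge R-1$. The coefficients of $L^z$ are locally H\"older continuous. By Schauder theory \cite{Lieberman}, the problem
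\[
\partial_sv+L^z_sv=-\psi\quad\text{in }[0,T]\times B_{R+2},
\]
with zero terminal and lateral values, has a classical solution. It vanishes near $s=T$. We extend $v$ by zero, and $z$ as a constant, beyond $T$.

Put $\bar v=e^{-z_s\cdot h}v$. Stopping \eqref{eq:mart} at the exit time $\zeta$ from $B_{R+2}$ gives
\[
0\le\bar v(s,x)=\E_{s,x}\int_s^{T\wedge\zeta}\psi(t,X_t)e^{-z_t\cdot h(X_t)}\Lambda_{s,t}(h,z)\,dt\le C\,\E_{s,x}\Lambda^*(h,z).
\]
Since $\Phi_2(z)<\infty$,
\begin{equation}\label{eq:vL1}
\int_0^T\!\!\int_{B_{R+2}}\bar v\,dx\,ds\le C\exp\big(\tfrac\eta2\langle R+2\rangle^{p+1}\big).
\end{equation}

We turn this into a pointwise bound by a standard interior estimate. If $\tilde v$ is a classical solution of $\partial_s\tilde v+\frac12\Delta\tilde v+\mathbf b\cdot\nabla\tilde v+\mathbf c\tilde v=0$ on $[0,1]\times B_1$, with $|\mathbf b|,|\mathbf c|\le1$, then
\[
|\tilde v(0,0)|+|\nabla\tilde v(0,0)|\le C\iint|\tilde v|.
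\]
This follows from the local maximum principle and the interior $W^{2,1}_q$ estimates \cite[Ch.~VII]{Lieberman}.

Fix $(s_0,x_0)$ with $R\le|x_0|\le R+1$, and take
\[
\tilde v=e^{-z_{s_0}\cdot h}v=e^{(z_s-z_{s_0})\cdot h}\bar v .
\]
Outside $B_{R-1}$ it solves $\partial_s\tilde v+L_s^{z-z_{s_0}}\tilde v=0$. On $B_{R+2}$, the coefficients of this equation and $|h|$ are at most $e^{CR}$. Let $\rho=e^{-C'R}$ with $C'$ large, and rescale the cylinder $[s_0,s_0+\rho^2]\times B_\rho(x_0)$ to unit size. The lower-order coefficients are then at most $1$. Since $[z]_{1/3}<\infty$, we also have $|(z_s-z_{s_0})\cdot h|\le1$ on this cylinder. As $\tilde v=\bar v$ at time $s_0$, \eqref{eq:vL1} gives
\[
|\bar v|+|\nabla\bar v|\le C\exp\big(CR+\tfrac\eta2\langle R+2\rangle^{p+1}\big)\qquad\text{for }R\le|x|\le R+1 .
\]

Let $\chi$ be a smooth cutoff, equal to $1$ on $B_R$ and to $0$ outside $B_{R+1}$, with derivatives bounded independently of $R$. Testing the equation for $u$ with $\chi v$ gives
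\[
\int_0^Tu_s(\psi_s)\,ds=\int_0^T\sigma_s\big(\bar v\,L\chi+\nabla\chi\cdot\nabla\bar v\big)\,ds .
\]
The absolute value of the right side is at most $C\exp\big(CR+\frac\eta2\langle R+2\rangle^{p+1}-\eta\langle R\rangle^{p+1}\big)$, which tends to zero as $R\to\infty$. Thus $u_s=0$ for almost every $s$. The weak equation then gives $u_t=0$ for every $t$.

\emph{Proof of (ii).} We have $|h|+|\nabla h|+|Lh|\le Ce^{C|x|}$. By \eqref{eq:ibp}, Lemma~\ref{lem:moment} and the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{eq:Lq}
\sup_{t\le T}\Big\|\int_0^th\cdot dg\Big\|_{L^q}\le C(q)\|g\|_\infty\qquad\text{for }g\in\CC,\ 1\le q<\infty .
\end{equation}
Use $|e^a-e^b|\le|a-b|(e^a+e^b)$, H\"older's inequality, and \eqref{eq:Lq} with $q=2r'$. This yields
\[
\|\sigma^z_t-\sigma^{\bar z}_t\|_\eta\le C\big(\Phi_1(z)^{1/r}+\Phi_1(\bar z)^{1/r}\big)\|z-\bar z\|_\infty .
\]
Jensen's inequality and \eqref{eq:Lq} give $\sigma^z_t(1)\ge\exp(-C-C\|z\|_\infty)$. Finally,
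\[
\|\pi^z_t-\pi^{\bar z}_t\|_\eta\le\frac{\|\sigma^z_t-\sigma^{\bar z}_t\|_\eta}{\sigma^z_t(1)}\Big(1+\frac{\|\sigma^{\bar z}_t\|_\eta}{\sigma^{\bar z}_t(1)}\Big).
\]
Since $\|z\|_\infty\le T^{1/3}[z]_{1/3}$, these bounds imply (ii) for large $k$.

\emph{Proof of (iii).} Conditioning on $X$ and applying the Cameron--Martin theorem shows that the law of $Y$ is equivalent to $\Q$. Hence $\Phi(Y)<\infty$ almost surely. At $z=Y$, \eqref{eq:FK} is the Kallianpur--Striebel formula \cite{BC}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The assertions about $Y+g$ follow from Theorem~\ref{thm:main} and Definition~\ref{def:tame}. To treat $z=g$, choose $y$ with $\Theta(y)+\Theta(-y)<\infty$. By convexity, $2\Phi(g)\le\Phi(y+g)+\Phi(-y+g)<\infty$.

For (ii) we may work under $\Q$. Then $y^k=\EQ[y\mid\mathcal F_k]$, where $\mathcal F_k$ is generated by the values of $y$ on the $k$th partition. For small $\theta$, the function $\Phi^\theta$ is convex, lower semicontinuous and integrable. By Jensen's inequality, $\Phi(y^k)^\theta\le\EQ[\Phi^\theta\mid\mathcal F_k]$, and this martingale is almost surely bounded. Apply Theorem~\ref{thm:main}(ii) and L\'evy's modulus of continuity.
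\end{proof}

\subsection{Solution operators without weights}

For linear dynamics with a bounded perturbation, the uniformity in Theorem~\ref{thm:unif} survives. Define the solution operators on finite signed measures by
\[
(\Sigma^{h,z}_{s,t}\mu)(\varphi)=\int\mu(dx)\,\E_{s,x}\big[\varphi(X_t)\Lambda_{s,t}(h,z)\big].
\]
They compose by the Markov property, and $\Sigma^{h,z}_{0,t}\pi_0$ is the measure \eqref{eq:FK}.

\begin{theorem}\label{thm:flow}
Let $f(x)=Ax+b(x)$, where $A$ is any matrix and $b$ is bounded and Borel. Let $\mathcal P$ be the space of polynomial sensors of degree at most $d_0$. There are a constant $K$ and a tame function $F$, depending only on $n,m,T,d_0,A$ and $\|b\|_\infty$, such that the following holds whenever $F(z)<\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $h\in\mathcal P$, all $0\le s<t\le T$ and all finite signed measures $\mu$,
\[
\|\Sigma^{h,z}_{s,t}\mu\|_{\rm TV}\le F(z)(t-s)^{-K}\|\mu\|_{\rm TV}.
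\]
\item For every probability measure $\pi_0$, the likelihood $h\mapsto(\Sigma^{h,z}_{0,T}\pi_0)(1)$ is continuous on $\mathcal P$ and tends to zero at infinity. In particular, it attains its maximum over $\mathcal P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start the signal at $(s,x)$, and put
\[
\xi_t=X_t-e^{(t-s)A}x,\qquad H(t,\xi)=h(e^{(t-s)A}x+\xi).
\]
Products of at most $d_0$ entries of $e^{tA}$ span a finite-dimensional space of functions of $t$ that is invariant under translation and differentiation. So there is one polynomial $P$, of degree greater than $d_0$, such that $H\in\HH$ for all $h\in\mathcal P$, $s$ and $x$. Moreover, $N_T(H;s,0)\ge c\,|h|_x$, where $|h|_x=\sum_\alpha|\partial^\alpha h(x)|$ is a norm on $\mathcal P$ for each $x$.

Let $F_0$ be the function in Theorem~\ref{thm:unif}, and fix $r>1$ such that $F_0(r\,\cdot)$ is tame. The process $\xi$ starts at $0$, and its drift is bounded by $C(1+|\xi|)$ uniformly in $x$. Let $G$ be the density of its law on $[s,t]$ with respect to Brownian motion. By the Cauchy--Schwarz inequality,
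\[
(\E^0G^{r'})^2\le\E^0\exp\Big(Cr'^2\int_s^t(1+|\xi_a|^2)\,da\Big)\le C
\]
if $t-s\le\tau_0$, for a small constant $\tau_0>0$. H\"older's inequality, \eqref{eq:interp} and \eqref{eq:unif2} then give
\begin{equation}\label{eq:flow}
\E_{s,x}\Lambda_{s,t}(h,z)\le F_1(z)(t-s)^{-K}(1+|h|_x)^{-1/r},
\end{equation}
with $F_1$ tame. A longer interval can be cut into at most $2T/\tau_0$ pieces with lengths in $[\tau_0/2,\tau_0]$. By the Markov property, \eqref{eq:flow} therefore holds for all $s<t$, with a larger tame $F_1$. This proves (i).

Choose $r_1>1$ such that $F=F_1+F_1(r_1\,\cdot)$ is tame. If $F(z)<\infty$, the variables $\Lambda_{0,T}(h,z)$, $h\in\mathcal P$, are bounded in $L^{r_1}$ by \eqref{eq:interp} and \eqref{eq:flow}. They are continuous in probability in $h$, so their expectation is continuous. It tends to zero at infinity by \eqref{eq:flow} and dominated convergence, and it equals $1$ at $h=0$.
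\end{proof}

\section{Applicability and sharpness}\label{sec:ex}

We first describe systems and perturbations that the theorems cover.

\begin{example}[Noncoercive sensors and misspecified data]
Let $f$ be smooth with linear growth, stable or not, and let $\pi_0$ be Gaussian. Let $h$ be a polynomial of degree $d_0\ge2$ whose leading homogeneous part vanishes at some unit vector. Every scalar sensor of odd degree at least $3$ in dimension $n\ge2$ is of this kind. The growth assumptions of \cite{SZY} require $p\ge d_0$ and $|\nabla f|\le C\langle x\rangle^{p-1}$. Along the corresponding ray, the positive term $\frac14w^{-1}\Delta w$ then dominates the left side of \eqref{eq:A2}, so \eqref{eq:A2} fails. Theorem~\ref{thm:main} applies to all these systems. It also applies to sensors such as $x_1\cos x_2$ and $x_1e^{x_2}$.

By Lemma~\ref{lem:J}, the estimate \eqref{eq:robust} covers every $g$ of H\"older exponent above $\frac12$, of any size, and every $g$ with $[g]_{1/2}\le\eps$. Almost surely it covers $g=cW'$ when $3c^2\le c_0\eps^2$, for any $m$-dimensional Brownian motion $W'$, however it depends on $Y$. Taking $W'=W$ gives the data $\int_0^\cdot h(X_t)dt+(1+c)W$, whose noise level is wrong.
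\end{example}

The next example shows that no robustness theory based on a H\"older norm that is finite on Brownian paths can cover all polynomial sensors.

\begin{example}[Counterexample: the exponent $\frac12$ and the threshold]\label{ex:holder}
Let $n=2$, $m=1$, $f=0$, $h(x)=x_1^2x_2$ and $\pi_0=\mathcal N(0,I_2)$. There are deterministic $C^1$ paths $g_R$, $R\in\mathbb N$, with $\|g_R\|_\infty\to0$ and $\sup_R[g_R]_{1/2}<\infty$, such that for $\Q$-almost every $y$,
\begin{equation}\label{eq:escape}
\lim_{R\to\infty}\pi_T^{y+g_R}(B_\rho)=0\qquad\text{for every }\rho>0 .
\end{equation}
Consequently \eqref{eq:robust} fails for large $\eps$. Moreover, every version of $\pi_T$ is discontinuous at almost every path, from the uniform norm or any H\"older norm of exponent below $\frac12$ to the weak topology.
\end{example}

\begin{proof}
Let $M\ge1$ be large, with $\tau=M^{-3/2}\le T/2$. Define
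\[
\phi(t)=\sin\big(R^2(t-T+\tau)\big)\one_{\{t\ge T-\tau\}},\qquad g_R(t)=MR\int_0^t\phi(s)\,ds .
\]
Then $\|g_R\|_\infty\le2M/R$ and $[g_R]_{1/2}\le2M$. Below, constants $C$ do not depend on $M$ or $R$, and $R$ is large depending on $M$ and $\rho$.

\emph{The total mass is large.} Let $\widetilde\PP$ be the law of the process with components
\[
X_0^1+V^1_t+R\min(2t/T,1),\qquad O_t+\frac{M}{12R}\,\phi(t),
\]
where $dO=-R^2O\,dt+dV^2$ and $O_0=X^2_0$. The components are independent, $O$ is centered, and $\int_0^T\E O_t^2\,dt\le C/R^2$. For large $R$ we have $\widetilde\E(X^1_t)^4\le2R^4$ and $\int\phi^2\ge\tau/3$. Recall that $M^2\tau=M^{1/2}$. Girsanov's formula for the relative entropy and direct computation give
\begin{gather*}
\operatorname{Ent}(\widetilde\PP\,|\,\PP)\le CR^2+\frac{M^{1/2}R^2}{144},\qquad
\frac12\widetilde\E\int_0^Th(X)^2dt\le CR^2+\frac{M^{1/2}R^2}{144},\\
\widetilde\E\int_0^Th\,dg_R\ge\frac{M^{1/2}R^2}{36}.
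\end{gather*}
Also $\EQ(\widetilde\E\int h\,dy)^2\le\widetilde\E\int h(X)^2dt=O(R^2)$. By Chebyshev's inequality and the Borel--Cantelli lemma, $|\widetilde\E\int h\,dy|\le R^2$ for all large $R$, almost surely. Jensen's inequality now yields
\begin{equation}\label{eq:lower}
\log\sigma_T^{y+g_R}(1)\ge\widetilde\E\log\Lambda_{0,T}(h,y+g_R)-\operatorname{Ent}(\widetilde\PP\,|\,\PP)\ge\Big(\frac{M^{1/2}}{72}-C\Big)R^2 .
\end{equation}

\emph{The local mass is smaller.} By Theorem~\ref{thm:main} and Lemma~\ref{lem:tame}, there is $r>1$, independent of $M$, such that $\sigma_T^{ry}(1)<\infty$ almost surely. Since $g_R=0$ before time $T-\tau$, H\"older's inequality gives
\[
\sigma^{y+g_R}_T(B_\rho)\le\sigma_T^{ry}(1)^{1/r}\;\E\big[\Lambda_{T-\tau,T}(h,r'g_R)\one_{\{|X_T|\le\rho\}}\big]^{1/r'}.
\]
Put $X^*=\sup_{[T-\tau,T]}|X|$ and $\delta=C_6M^{-1/2}$. The event $\{X^*>\delta R,\ |X_T|\le\rho\}$ has probability at most
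\[
Ce^{-c\delta^2R^2/\tau}=C\exp(-cC_6^2M^{1/2}R^2).
\]
Completing the square shows that $\Lambda_{T-\tau,T}(h,r'g_R)\le\exp(\frac12r'^2M^{1/2}R^2)$. We fix $C_6$, independent of $M$, so large that this event contributes at most $C$.

On $\{X^*\le\delta R\}$ we use \eqref{eq:ibp}. The boundary term is at most $CM\delta^3R^2\le CR^2$. The finite variation term is at most $C\tau M\delta\le C$. The martingale term agrees with a martingale whose bracket is at most $C\tau M^2\delta^4R^2\le CR^2$. So this event contributes at most $e^{CR^2}$. Hence $\sigma_T^{y+g_R}(B_\rho)\le C(y)e^{CR^2}$. For large $M$, comparison with \eqref{eq:lower} proves \eqref{eq:escape}.

\emph{Consequences.} If $\eps\ge2M$, then $J(g_R/\eps)=0$, so \eqref{eq:escape} contradicts \eqref{eq:robust} for such $\eps$. By interpolation, $[g_R]_\alpha\to0$ for $\alpha<\frac12$. By the Cameron--Martin theorem, any version $\hat\pi$ of $\pi_T$ satisfies $\hat\pi(y+g_R)=\pi_T^{y+g_R}$ for all $R$, for almost every $y$. By \eqref{eq:escape}, these measures do not converge weakly to a probability measure.
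\end{proof}

The observation in this example is scalar, so its rough path lift is a continuous function of the path in the H\"older norm. Passing to the H\"older rough path topology therefore does not restore continuity.

The last example shows that the algebraic assumption \ref{H1} cannot be replaced by growth bounds.

\begin{example}[Counterexample: polynomial growth is not enough]\label{ex:growth}
Let $n=2$, $m=1$, $f=0$, $\pi_0=\mathcal N(0,I_2)$ and
\[
h(x)=q(x_1)\sin\big(q(x_1)^3x_2\big),\qquad q(x_1)=1+x_1^2 .
\]
This sensor and all its derivatives have polynomial growth. For every $\lambda>1$, the total mass $\E\Lambda_{0,T}(h,\lambda y)$ is infinite on a set of positive $\Q$-measure.
\end{example}

\begin{proof}
We begin with an averaging bound. Let $B$ be a Brownian motion with any initial law. Let $a_t,\xi_t$ be continuous and deterministic, with $|a_t|\le|\xi_t|^{2/3}$. The function
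\[
\psi(t,x)=\int_t^Ta_se^{-|\xi_s|^2(s-t)/2}\cos(\xi_s\cdot x)\,ds
\]
satisfies $|\psi|\le C\int_t^T(s-t)^{-1/3}ds$ and $|\nabla\psi|\le C\int_t^T(s-t)^{-5/6}ds$. By It\^o's formula,
\[
\int_0^Ta_t\cos(\xi_t\cdot B_t)\,dt=\psi(0,B_0)+\int_0^T\nabla\psi(t,B_t)\cdot dB_t .
\]
So every exponential moment of the left side is bounded independently of $a$ and $\xi$.

Condition on $X^1$ and write $q_t=q(X^1_t)$. Since $h(X)^2=\frac12q^2-\frac12q^2\cos(2q^3X^2)$, the averaging bound shows that the event $\{\int h(X)^2dt\ge\frac12\int q_t^2dt-C\}$ has conditional probability at least $\frac12$. Let $E_R$ be its intersection with $A_R=\{X^1\ge R\text{ on }[T/2,T]\}$. Then
\[
\PP(E_R)\ge\tfrac12\PP(A_R)\ge e^{-CR^2},\qquad\int_0^Th(X)^2dt\ge\tfrac14TR^4-C\quad\text{on }E_R .
\]

Let $\zeta_R(y)=\E[\Lambda_{0,T}(\lambda h,y)\mid E_R]$, which has $\Q$-mean $1$. With bars denoting an independent copy,
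\[
\EQ\zeta_R^2\le\PP(E_R)^{-2}\,\E\Big[\one_{A_R}\one_{\bar A_R}\exp\Big(\lambda^2\int_0^Th(X)h(\bar X)\,dt\Big)\Big].
\]
We have
\[
h(X)h(\bar X)=\tfrac12q\bar q\,\big(\cos(q^3X^2-\bar q^3\bar X^2)-\cos(q^3X^2+\bar q^3\bar X^2)\big)
\]
and $q\bar q\le|(q^3,\bar q^3)|^{2/3}$. Conditioning on $(X^1,\bar X^1)$ and applying the averaging bound to $(X^2,\bar X^2)$ gives $\EQ\zeta_R^2\le C(\lambda)$. By the Paley--Zygmund inequality, $\Q(\zeta_R\ge\frac12)\ge c(\lambda)>0$ for all $R$. With positive probability, therefore, $\zeta_R\ge\frac12$ for infinitely many integers $R$. For those $R$,
\[
\E\Lambda_{0,T}(h,\lambda y)=\E\Big[\Lambda_{0,T}(\lambda h,y)\,e^{\frac{\lambda^2-1}2\int_0^Th(X)^2dt}\Big]
\ge\tfrac12\exp\Big(\frac{\lambda^2-1}{2}\Big(\frac{TR^4}4-C\Big)-CR^2\Big),
\]
and the right side tends to infinity.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under the condition \ref{H2} on the signal alone, every polynomial sensor gives a robust DMZ equation that is well posed at almost every observation path and at all its perturbations below a fixed level of Brownian roughness. No coercivity and no balance between sensor and drift is needed. In this generality the exponent $\frac12$ cannot be lowered, the threshold cannot be removed, and polynomial growth cannot replace the algebraic structure.

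The proof does not identify the largest admissible $\eps$ or its dependence on the degree of the sensor. It also leaves open correlated noises, state-dependent diffusion coefficients, and estimates that are uniform in $T$.

\appendix
\section{A nondegeneracy lemma}

We use the H\"older roughness of Brownian motion \cite{HP}, in the form of \cite[Proposition~6.11]{FH} with exponent $3/5$. Let $X$ be a standard Brownian motion in $\R^n$ on $[0,1]$, started at $0$. There is a random variable $\varrho>0$, with all negative moments finite, such that for all $s\in[0,1]$, $\rho\in(0,\frac12]$ and unit vectors $e$, some $t\in[0,1]$ satisfies
\begin{equation}\label{eq:rough}
|t-s|\le\rho,\qquad|e\cdot(X_t-X_s)|\ge\varrho\,\rho^{3/5}.
\end{equation}

\begin{lemma}\label{lem:norris}
There is a random variable $\kappa=\kappa(X)\ge1$, with all moments finite, such that almost surely
\[
|H|\le\kappa\,\sup_{t\le1}\Big|\int_0^tH(s,X_s)\,ds\Big|
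\]
for every rescaled sensor $H$ of the form \eqref{eq:scale} with $0<\tau\le T$. Here $|H|$ is the norm of the jet at the origin.
\end{lemma}

\begin{proof}
Normalize $|H|=1$. If the supremum is at least $1$, there is nothing to prove. Otherwise let $\delta\in(0,1)$ be any upper bound for it. Below, $\kappa$ denotes random variables with all moments finite that do not depend on $H$, $\tau$ or $\delta$. Call a quantity \emph{small} if it is at most $\kappa\delta^\gamma$ for some constant $\gamma>0$. A function of $t\in[0,1]$ is small if its uniform norm is small.

By \eqref{eq:shift} and \eqref{eq:deriv}, the derivatives of $H$ up to any fixed order are bounded by $\kappa$ on $[0,1]\times\{|x|\le\|X\|_\infty\}$. Also $[X]_{2/5}\le\kappa$. For $\phi\in C^1[0,1]$ and $0<\rho\le\frac12$,
\begin{equation}\label{eq:landau}
\|\phi'\|_\infty\le2\rho^{-1}\|\phi\|_\infty+\rho^{2/5}[\phi']_{2/5}.
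\end{equation}
Taking for $\rho$ half a suitable power of $\delta$, we see that $\phi'$ is small if $\phi$ is small and $[\phi']_{2/5}\le\kappa$. In particular, $H(t,X_t)$ is small.

Suppose that $v$ is a component of a spatial derivative of $H$ and that $v(t,X_t)$ is small. For $|t-s|\le\rho\le\frac12$, Taylor's formula gives
\[
|v(t,X_t)-v(s,X_s)-\nabla v(s,X_s)\cdot(X_t-X_s)|\le\kappa\rho^{4/5}.
\]
Apply \eqref{eq:rough} with $e$ parallel to $\nabla v(s,X_s)$. This gives
\[
|\nabla v(s,X_s)|\le\kappa\Big(\rho^{-3/5}\sup_t|v(t,X_t)|+\rho^{1/5}\Big),
\]
so $\nabla v(t,X_t)$ is small. By induction, $\partial^\alpha_xH(t,X_t)$ is small whenever $\alpha_1,\dots,\alpha_n<d$.

The vector of these spatial derivatives solves, in each $x_i$, a linear system with bounded coefficients. Moving from $X_t$ to $0$ changes its norm by a factor at most $e^{C\|X\|_\infty}$. Hence the functions $\partial_x^\alpha H(t,0)$ are small. Repeated use of \eqref{eq:landau} shows that $\partial_t^j\partial_x^\alpha H(t,0)$ is small for $j<d$. Therefore $1=|H|\le\kappa\delta^\gamma$, that is, $1\le\kappa^{1/\gamma}\delta$. Letting $\delta$ decrease to the supremum proves the lemma.
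\end{proof}

\end{document}
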